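# THE NUMBER OF LINEAR CONSTRAINTS IN PROJECTION ESTIMATES OF HIGH-DIMENSIONAL CONVEX SHAPES

Claude

*Autonomous unpublished manuscript*

The projection of an estimate onto the support functions of convex sets in $\mathbb R^d$ can be approximated by a quadratic program, whose feasible set is a polyhedral set of support functions. We ask how many linear inequalities this set needs to reach $L^2$-accuracy $\delta$, when the basis is arbitrary and auxiliary variables are free. For every sufficiently large fixed $d$, as $\delta\to0$, at least $\delta^{-d+O(d^{3/4})}$ are needed. For every $d\ge3$ and $\varepsilon>0$, we construct a set with $\delta^{-(d-1)-\varepsilon}$ inequalities, whose dimension is only $O(\delta^{-2(d-1)/3})$. For the Hausdorff distance, the exponents in both counts of inequalities double. The same method shows that, for large fixed $d$, every linear description of the feasible set of convex regression at $n$ uniformly distributed design points has at least $n^{2-O(d^{-1/4})}$ inequalities as $n\to\infty$.

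*AMS 2020 subject classifications:* Primary 62G05, 62G08; secondary 52A27, 90C20.

*Keywords:* convex regression, extended formulation, projection, quadratic program, shape constraint, sieve, support function.

## 1 INTRODUCTION

Suppose that the support function of a convex set has been estimated by a method that ignores convexity. Fils-Villetard, Guillou and Segers [10] repair such an estimate by projecting it in $L^2$ onto the cone of support functions. For computation they replace the cone by a polyhedral subset, a sieve, which turns the projection into a quadratic program. If the initial estimator converges at rate $\delta_n$, a sieve of accuracy $o(\delta_n)$ leaves the asymptotics unchanged. How small can the program be?

The functions in the three examples of [10] have a single argument, and each program has about as many inequalities as its sieve has dimensions. We show that this economy cannot be extended to many arguments, however the sieve is designed. For sets in $\mathbb R^d$, accuracy $\delta$ is attained by a sieve of dimension $O(\delta^{-2(d-1)/3})$. Yet for large $d$, any $\varepsilon>0$ and small $\delta$, the least number $M$ of inequalities satisfies

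$$\delta^{-d+O(d^{3/4})}\le M\le\delta^{-(d-1)-\varepsilon}.$$

The leading term of the exponent is thus determined. We also determine it for the Hausdorff distance, where it is $2d$.

The argument applies to convex regression as well. The usual program for $n$ observations uses subgradients as auxiliary variables and has $n(n-1)$ inequalities [19]. Much effort has gone into coping with this number [15, 20]. We show that no exponent smaller than two is attainable in all dimensions, even for a regular grid.

Particular discretizations of convexity are known to be troublesome. Choné and Le Meur [6] prove that convex piecewise linear functions on structured meshes fail to approximate all convex functions. Carlier, Lachand-Robert and Maury [5] use restrictions of convex functions to a planar grid instead, and Mirebeau [16] shows that these typically require a quadratic number of inequalities. That count refers to the grid values as the only variables. Auxiliary variables can reduce such a count exponentially, as they do for the disk [2]. For sieves made of polytopes, see [8, 14]. We know of no earlier lower bound for our problem that covers all formulations and has a larger exponent than the dimension of the sieve.

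Our starting point is Yannakakis's link between linear descriptions and non-negative factorizations [21], in its approximate form [4]. Factorizations are excluded by means of a signed test function, as in [17]. A related result is Fawzi's lower bound for polyhedral approximations of the semidefinite cone [9]. It concerns growing dimension, whereas here the dimension is fixed and the accuracy tends to zero.

The lower bounds have two limitations. First, the dimension from which we prove them is very large, and we claim nothing for small $d$. Second, they concern linear descriptions chosen before the responses are seen. They do not bound running times. Nor do they cover adaptive constraint generation, relaxations that leave the parameter set, or semidefinite programs such as those of [1].

Section 2 states the main theorems, and section 3 draws the statistical consequences. The lower bound is developed in section 4 and the construction in section 5. Section 6 treats convex regression. The proofs are collected in the appendix.

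## 2 THE SIEVES

### 2.1 Support functions

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. The support function of a non-empty, compact, convex set $K$ is $f(u)=\max_{y\in K}u\cdot y$, for $u\in\mathbb R^d$. Let $\mathcal S$ be the cone of all support functions and $\mathcal S_1$ the subset for which $K\subset B$.

The norms $\|\cdot\|_p$ of such functions refer to the uniform distribution on the unit sphere, so that $p=\infty$ gives the Hausdorff distance. Since $f(u)\ge u\cdot y$ for $y\in K$, there is a constant $C=C(d)$ with

$$\|f\|_\infty\le C\|f\|_1,\qquad f\in\mathcal S.\tag{2.1}$$

By Blaschke's selection theorem, $\mathcal S_1$ is compact in the uniform norm. Hence $\mathcal S$ is closed in $L^2$. The $L^2$-projection on a closed, convex set $\mathcal G$ is denoted by $\Pi(\cdot\mid\mathcal G)$.

### 2.2 Size and accuracy

A *polyhedral sieve of size $M$* is a non-empty set

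$$\mathcal G=\Big\{\sum_{i=1}^N\lambda_ih_i:\lambda\in\Lambda\Big\}\subset\mathcal S,\tag{2.2}$$

where $h_1,\dots,h_N\in L^2$ and where $\Lambda\subset\mathbb R^N$ is defined by $M$ linear inequalities and any number of linear equations. There is no limit on $N$. The $h_i$ may be linearly dependent or zero, so auxiliary variables are allowed. Projecting on $\mathcal G$ is the quadratic program (2.5) of [10].

The sieve has *$L^p$-accuracy $\delta$* if every $f\in\mathcal S_1$ is within $L^p$-distance $\delta$ of it. Let $M_p(\delta)$ be the least size of such a sieve.

**THEOREM 2.1.** *There are absolute constants $d_0$ and $C_0$ such that, for each $d\ge d_0$ and all sufficiently small $\delta$,*

$$M_p(\delta)\ge\delta^{-d+C_0d^{3/4}}\quad(1\le p\le2),\qquad M_\infty(\delta)\ge\delta^{-2d+C_0d^{3/4}}.$$

**THEOREM 2.2.** *For each $d\ge3$, each $\varepsilon>0$ and all sufficiently small $\delta$,*

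$$M_p(\delta)\le\delta^{-(d-1)-\varepsilon}\quad(1\le p\le2),\qquad M_\infty(\delta)\le\delta^{-2(d-1)-\varepsilon}.$$

*The sieves can be taken to be cones. For $p\le2$ they can at the same time be taken to span a space of dimension $O(\delta^{-2(d-1)/3})$.*

We have not optimized the constants. The proof uses $d_0=500^4$.

## 3 ASYMPTOTICS

Let $0<\delta_n\to0$. The first part of the next theorem gives a size that preserves the asymptotics of the projection estimator. The second gives a size below which even the rate is lost, whichever way the estimate is selected from the sieve.

**THEOREM 3.1.** *(i) Let $d\ge3$ and $\varepsilon>0$. There are polyhedral sieves $\mathcal G_n$, of size at most $\delta_n^{-(d-1)-\varepsilon}$ for large $n$, with the following property. Whenever $f_0\in\mathcal S$ and $\|\hat f_n-f_0\|_2=O_p(\delta_n)$,*

$$\|\Pi(\hat f_n\mid\mathcal G_n)-\Pi(\hat f_n\mid\mathcal S)\|_2=o_p(\delta_n).$$

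*(ii) Let $d\ge d_0$, and let the estimators $\tilde f_n$ take values in non-random polyhedral sieves $\mathcal G_n$. Suppose that $P_{f_0}(\|\tilde f_n-f_0\|_2\le\delta_n)>0$ for all $n$ and all $f_0\in\mathcal S_1$. Then, for large $n$, the size of $\mathcal G_n$ is at least $\delta_n^{-d+C_0d^{3/4}}$.*

For example, the minimax rate for $n$ noisy evaluations of a support function is $n^{-2/(d+3)}$ [13]. For large $d$, a sieve that permits this rate has at least $n^{2-O(d^{-1/4})}$ inequalities. Fewer than $n^2$ suffice.

## 4 THE LOWER BOUND

In this section and its proofs, $d\ge500^4$ is fixed and $q$ is a sufficiently large number, the inverse of a resolution. Put

$$k=\lfloor d^{1/4}\rfloor,\qquad j=4k,\qquad\eta=q^{-1/k},\qquad\gamma=q^{-20k}.$$

Then $d\ge500k^3$, and both $d/k$ and $k^3$ are $O(d^{3/4})$. Constants implied by $O(\cdot)$ in an exponent are absolute, while the positive constants $c,C$ may depend on $d$. Matrices carry the Frobenius norm $|\cdot|$. Integrals and norms of functions on Euclidean spaces refer to Lebesgue measure.

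### 4.1 From inequalities to products

For a $d\times2$ matrix $Z=(z_1,z_2)$, every $g\in\mathcal S$ satisfies

$$\Delta g(Z):=g(z_1)+g(z_2)-g(z_1+z_2)\ge0.$$

On a sieve (2.2), this is a non-negative affine function of $\lambda\in\Lambda$. By Farkas's lemma, it is a non-negative combination of the constant $s_0=1$ and the slacks $s_1(\lambda),\dots,s_M(\lambda)$ of the inequalities:

$$\Delta g(Z)=\sum_{i=0}^Ms_i(\lambda)\beta_i(Z),\qquad\beta_i(Z)\ge0.\tag{4.1}$$

Choosing the coefficient vector of least norm makes the $\beta_i$ Borel functions.

Let $\phi(y)=\max(y_1,\dots,y_j)$. For a $j\times d$ matrix $A$, the function $u\mapsto\phi(Au)$ is the support function of the convex hull of the rows of $A$. Applying $\Delta$ to it gives $S(AZ)$, where

$$S(D)=\phi(D_1)+\phi(D_2)-\phi(D_1+D_2)$$

for a $j\times2$ matrix $D$ with columns $D_1,D_2$. Note that $S(D)=0$ exactly when some row is maximal in both columns.

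### 4.2 A test function

We shall show that $S(qAZ)$ is not close to a short sum of products such as (4.1). The first ingredient says that one-dimensional projections of a density with a moderate upper bound rarely have a deep trough at scale $1/q$.

**LEMMA 4.1.** *Fix $R\ge1$ and let $|t|\le R$. Let $b\ge0$ be a bounded function on $dB$ with $\int b\le1$, and let $\nu_x$ be the image of $b(z)\,dz$ under $z\mapsto q\,x\cdot z$. Then*

$$\nu_x([-R,R])\le\eta^{-3/2}\,\nu_x([t-\eta,t+\eta])+\gamma$$

*for all $x\in dB$ outside a set of measure at most $q^{-d+O(d^{3/4})}\|b\|_\infty$.*

Let $D_*$ be the $j\times2$ matrix with first row $(2,-2)$, second row $(0,0)$ and all other rows $(-4,-4)$. Fix a smooth function $W_0$, not identically zero, with values in $[0,1]$ and support in $\{|D-D_*|\le1/2\}$. On this support, $S\ge c$. With a constant $R=R(d)$ specified in the appendix, put

$$\mathcal N=\{D:|D|\le R,\ \operatorname{dist}(D,S^{-1}(0))\le j\eta\},\qquad W=\eta^{-3/2}\mathbf 1_{\mathcal N}-W_0.$$

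The function $S$ is Lipschitz, and its zero set is a finite union of polyhedra. Hence

$$\int_{\mathcal N}S\le C\eta^2,\tag{4.2}$$

so that $\int WS<0$. In contrast, $W$ is almost non-negative against any product whose factors are not highly concentrated.

**LEMMA 4.2.** *For bounded, non-negative functions $\alpha$ on $\{A\in\mathbb R^{j\times d}:|A|\le d\}$ and $\beta$ on $\{Z\in\mathbb R^{d\times2}:|Z|\le d\}$,*

$$\iint W(qAZ)\,\alpha(A)\beta(Z)\,dA\,dZ\ge-q^{-15k}\|\alpha\|_1\|\beta\|_1-q^{-2d+O(d^{3/4})}\|\alpha\|_\infty\|\beta\|_\infty.$$

The exponent $2d$ has two sources. To make the integral appreciably negative, $\beta$ must first nearly determine a linear combination of $z_1$ and $z_2$, which costs a factor of about $q^d$. Given this combination, the product must still create a trough. By Lemma 4.1, that costs a second such factor.

Let $\mathcal A$ be the set of matrices $A=(A',a)$ whose last column satisfies $|a|\le1/20$ and for which the $j$ singular values of $A'$ lie in $[1/2,1]$. Let $\mathcal Z$ be the set of $Z$ with columns $z_i=(x_i,t_i)$, where $|x_i|\le1\le t_i\le2$.

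**LEMMA 4.3.** *Let $\tilde S(A,Z)=\sum_{i=0}^M\alpha_i(A)\beta_i(Z)$ on $\mathcal A\times\mathcal Z$, with non-negative measurable factors. Suppose that $\tilde S\le Cq^2$ and*

$$\iint_{|qAZ|\le R}|\tilde S(A,Z)-S(qAZ)|\,dA\,dZ\le C\eta^2q^{-2j}.\tag{4.3}$$

*Then $M\ge q^{2d-O(d^{3/4})}$.*

For the Hausdorff distance, we apply this lemma to approximations of simplices, with $q$ close to $1/\delta$. An integral norm hardly sees the directions in which all vertices of a simplex tie. For $p\le2$ we therefore use sets with many small simplicial faces, and $q$ is close to $\delta^{-1/2}$.

## 5 A SIEVE OF SPHERICAL POLYNOMIALS

Now let $d\ge3$, $r=d-1$ and $0<\varepsilon<1$. Constants may depend on $d$ and $\varepsilon$, and $q$ is again large. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order.

The plan is to certify convexity by writing the Hessian as a non-negative combination of fixed positive semidefinite matrix fields. We first smooth the support function, by an amount that depends on the direction. Identify each facet of the cube $[-1,1]^d$ with $[-1,1]^r$.

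**LEMMA 5.1.** *For $f\in\mathcal S_1$ there are $g\in\mathcal S$ and a positive function $\tau$, both real-analytic away from the origin, with*

$$\|g-f\|_\infty\le Cq^{-1+\varepsilon},\qquad\|g-f\|_2\le Cq^{-2+\varepsilon}.$$

*Moreover, let $H$ be the Hessian of the restriction of $g$ to a facet of the cube, and put $Q=H/\tau$. Then the following holds at each point $x$ of the facet.*

*(i) We have $\tau(x)\le C$ and $Q(x)\succeq cI$. The product of the two largest eigenvalues of $Q(x)$ is at most $Cq^4$.*

*(ii) The functions $H$ and $\tau$ extend holomorphically to the points $x+v$ with $v\in\mathbb C^r$ and $|Q(x)^{1/2}v|<c$, where*

$$\|H(x)^{-1/2}H(x+v)H(x)^{-1/2}-I\|+\Big|\frac{\tau(x+v)}{\tau(x)}-1\Big|\le C|Q(x)^{1/2}v|.$$

**LEMMA 5.2.** *There are at most $Cq^{2r(1+\varepsilon)}$ bounded, measurable fields $\mu_i$ of positive semidefinite $d\times d$ matrices on the sphere with the following property. For each $g$ as in Lemma 5.1, there are $c_i\ge0$ such that $\|\nabla^2g-\sum_ic_i\mu_i\|\le Cq^{-3}$ almost everywhere.*

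To pass to finite dimensions, we average over rotations. For $\rho\in SO(d)$, put $\vartheta=\arccos(\operatorname{tr}\rho/d)$. For a positive integer $m$, let $\kappa$ be the probability density on $SO(d)$ proportional to $\{\sin(m\vartheta/2)/\sin(\vartheta/2)\}^{2d^2}$. For functions and matrix fields on the sphere, define

$$\mathcal Jf(u)=\int\kappa(\rho)f(\rho^\top u)\,d\rho,\qquad\mathcal J\mu(u)=\int\kappa(\rho)\,\rho\,\mu(\rho^\top u)\rho^\top d\rho.$$

Let $m'=d^2m+4$. Fix a geodesic $1/(2m')$-net of the sphere with at most $Cm^r$ points.

The sieve $\mathcal G_{q,m}$ consists of spherical polynomials $h$ of degree at most $m'-2$, extended to be positively homogeneous of degree one. Such an $h$ belongs to the sieve if there are $c_i\ge0$ and a real $\lambda$ such that all entries of

$$E(u)=\nabla^2h(u)-\sum_ic_i\,\mathcal J\mu_i(u)-\lambda(I-uu^\top)\tag{5.1}$$

lie in $[-\lambda/(2d),\lambda/(2d)]$ at every point of the net.

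**LEMMA 5.3.** *The cone $\mathcal G_{q,m}$ is a polyhedral sieve of size at most $C(q^{2r(1+\varepsilon)}+m^r)$ and of dimension at most $Cm^r$. It has $L^2$-accuracy $C(q^{-2+\varepsilon}+m^{-3/2})$ and $L^\infty$-accuracy $C(q^{-1+\varepsilon}+m^{-1})$.*

## 6 CONVEX REGRESSION

For design points $x_1,\dots,x_n\in[0,1]^d$, the convex least-squares fit is the projection of the response vector on the cone

$$\mathcal C=\{(f(x_1),\dots,f(x_n)):f:\mathbb R^d\to\mathbb R\text{ is convex}\}.$$

A *linear description* of $\mathcal C$ is a polyhedron, of any dimension, together with a linear map that sends it onto $\mathcal C$. The inequalities $f_l\ge f_i+\xi_i\cdot(x_l-x_i)$, for $i\ne l$, form such a description.

**THEOREM 6.1.** *Let $d\ge d_0$. Suppose that every point of $[0,1]^d$ is within distance $h$ of a design point, where $h$ is sufficiently small in terms of $d$. Then every linear description of $\mathcal C$ has at least $h^{-2d+O(d^{3/4})}$ inequalities.*

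*In particular, for all large $n$, at least $n^{2-O(d^{-1/4})}$ inequalities are needed for a regular grid. The same holds almost surely for independent, uniformly distributed design points. The implied constants are absolute.*

It remains open in which dimension the exponent of $n$ first exceeds one.

## A PROOFS

### A.1 Proofs for section 3

**PROOF OF THEOREM 3.1.** (i) Take the cones of Theorem 2.2, with $\varepsilon/2$ in place of $\varepsilon$ and with accuracy $\delta_n/\log(1/\delta_n)$. Put $\hat f_n^{\rm p}=\Pi(\hat f_n\mid\mathcal S)$. Non-expansiveness and (2.1) give $\|\hat f_n^{\rm p}\|_\infty=O_p(1)$. Since $\mathcal G_n$ is a cone, the distance $e_n$ from $\hat f_n^{\rm p}$ to $\mathcal G_n$ is $o_p(\delta_n)$. Lemma 3.1 of [10], valid for any two nested closed, convex sets, states that

$$\|\Pi(\hat f_n\mid\mathcal G_n)-\hat f_n^{\rm p}\|_2^2\le e_n\big(2\|\hat f_n-\hat f_n^{\rm p}\|_2+e_n\big).$$

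The right-hand side is $o_p(\delta_n^2)$.

(ii) The hypothesis implies that $\mathcal G_n$ has $L^2$-accuracy $\delta_n$. Apply Theorem 2.1. □

### A.2 Proofs for section 4

The proof of Lemma 4.1 borrows three devices. Rescaling until a distribution is no longer concentrated is familiar from incidence geometry; see [7]. The adaptive polynomial approximation is that of Birman and Solomjak [3]. The use of polynomials to control nearly critical points follows Yomdin [22].

**PROOF OF LEMMA 4.1.** We may assume that $\|b\|_\infty\le q^d$, since otherwise the exceptional set can be all of $dB$. Put $h=\lceil d/k\rceil$, and write $P_V$ for the orthogonal projection on a subspace $V$. Call a probability density on $B$ *spread* if it gives mass at most $\gamma^2$ to $\{|P_Vz|\le\eta^{1/5}\}$ for every $V$ of dimension $h$.

*Step 1: spread densities.* Let $\tilde b$ be spread, with projected measures $\tilde\nu_x$. Call $x$ *bad* if

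$$\tilde\nu_x([-R,R])>\eta^{-3/2}\tilde\nu_x([t-\eta,t+\eta])+\gamma/2.$$

We show that the bad points in any fixed cube have measure at most $q^{-d+O(d^{3/4})}\|\tilde b\|_2^2$.

Let $\chi$ be a fixed smooth probability density, rescaled to have support in $[t-\eta,t+\eta]$. Put $\psi=e^{-|\cdot|}*\chi$. Then $\psi''=\psi-2\chi$ and $|\psi'|\le\psi\le1$, and $\psi\ge c$ on $[-R,R]$. Define

$$F(x)=\int\psi(q\,x\cdot z)\,\tilde b(z)\,dz.$$

Always $|\nabla F|\le qF$. At a bad point, $F\ge c\gamma$ and $\int\chi\,d\tilde\nu_x\le C\eta^{1/2}F$. Since $\tilde b$ is spread, every $V$ of dimension $h$ then satisfies

$$\operatorname{tr}(P_V\nabla^2F)\ge q^2\{\eta^{2/5}(F-\gamma^2)-C\eta^{1/2}F\}\ge h\,q^2\eta F.$$

Apply this to the span of the eigenvectors of the $h$ smallest eigenvalues. It follows that at least $d'=d-h+1\ge d-d/k$ eigenvalues of $\nabla^2F$ are at least $q^2\eta F$.

Next, let $L=\lfloor d/2\rfloor+3$. Fourier inversion for $\psi$, Minkowski's inequality and Plancherel's theorem give

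$$\|\nabla^LF\|_2\le C\|\tilde b\|_2\int|\hat\psi(\lambda)|\,|q\lambda|^{L-d/2}\,d\lambda\le Cq^3\eta^{-2}\|\tilde b\|_2\le Cq^4\|\tilde b\|_2.$$

Subdivide the fixed cube dyadically, splitting a cube $I$ of side $s$ as long as $s\int_I|\nabla^LF|^2>\gamma^4$. At most $s\gamma^{-4}\|\nabla^LF\|_2^2$ cubes of side $s$ are split. Since $\|\tilde b\|_2\ge c$, the final partition has at most $Cq^8\gamma^{-4}\|\tilde b\|_2^2$ cubes.

We have $L-2-d/2\ge1/2$. By the Sobolev–Poincaré inequality, each final cube $I$ therefore carries a polynomial $\pi$ of degree less than $L$ with

$$\|F-\pi\|_{C^2(I)}\le Cs^{1/2}\|\nabla^LF\|_{L^2(I)}\le C\gamma^2.$$

Consider the bad points of $I$ at which $v<F\le2v$. Only $C\log q$ dyadic values of $v$ occur, and all are at least $c\gamma$. At these points $|\nabla\pi|\le3qv$, and $\nabla^2\pi$ has $d'$ eigenvalues of at least $q^2\eta v/2$. So some $d'\times d'$ minor of $\nabla^2\pi$ has modulus at least $c(q^2\eta v)^{d'}$.

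Fix the minor, and fix the $d-d'$ variables that do not index its columns. The minor is then the Jacobian of a polynomial map of $\mathbb R^{d'}$, formed by $d'$ components of $\nabla\pi$. By Bézout's theorem, each value of this map has at most $L^{d'}$ non-degenerate preimages. The area formula bounds the $d'$-dimensional measure of the points under consideration by

$$C\frac{(qv)^{d'}}{(q^2\eta v)^{d'}}=C(q\eta)^{-d'}\le Cq^{-d+2d/k}.$$

Integrate over the fixed variables, and sum over the minors, the values of $v$ and the cubes. This proves the claim.

*Step 2: extracting a spread piece.* Suppose that $0\le b'\le b$ and $\int b'\ge\gamma/2$. Start with the matrix $T=dI$, so that $b'$ is supported in $TB$. If the probability density proportional to $b'\circ T$ is not spread, choose a subspace $V$ that witnesses this. Restrict $b'$ to the image under $T$ of $\{|P_Vz|\le\eta^{1/5}\}$, and replace $T$ by $2T(P_{V^\perp}+\eta^{1/5}P_V)$. The new function is again supported in $TB$. Repeat.

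If $s=10k^2$ such steps were possible, the remaining mass would be at least $\gamma^{2s+1}/2\ge q^{-420k^3}$. It would also be at most

$$C\|b\|_\infty|\det T|\le Cq^d\eta^{sh/5}\le Cq^{-d}.$$

This contradicts $d\ge500k^3$. So the process stops at a piece of mass at least $q^{-420k^3}$, with $\|T\|\le C$.

*Step 3: summation.* Remove such pieces $b_i$ from $b$ until less than $\gamma/2$ of the mass is left. Let $m_i$ be their masses and $T_i$ their matrices. The spread densities $\tilde b_i$ satisfy

$$\|\tilde b_i\|_2^2\le|\det T_i|\,\|b\|_\infty/m_i.$$

The asserted inequality holds at $x$ unless $T_i^\top x$ is bad for some $\tilde b_i$. In the measure of this set of $x$, the determinant cancels. The total measure is therefore at most $q^{-d+O(d^{3/4})}\|b\|_\infty\sum_i1/m_i$. Finally, $\sum_i1/m_i\le q^{840k^3}$. □

The next proof separates concentrated from diffuse marginals, in the spirit of the decompositions of rectangles in communication complexity [11].

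**PROOF OF LEMMA 4.2.** Normalize $\|\beta\|_1=1$. Then $\|\beta\|_\infty\ge c$.

*Step 1: translations into the zero set.* Let $U\subset\mathbb R^j$ be a subspace of dimension less than $j/2$. The projections of the $j$ coordinate vectors on $U^\perp$ span $U^\perp$, so their convex hull has more than $j/2$ vertices. Some vertex is thus the projection of just one coordinate vector. A unit vector $\theta(U)\in U^\perp$ that exposes this vertex has a unique largest coordinate. By compactness of the Grassmannians, we can choose $\theta(U)$ so that this coordinate exceeds all others by at least $c$.

Let $V$ be the $j\times2$ matrix with both columns equal to $t_0\theta(U)$, where $t_0$ is a large constant. Then $S(D+lV)=0$ for $D\in\operatorname{supp}W_0$ and all $l\ge1$. Put $L=20kd$. We fix $R=|D_*|+2Lt_0+10$, and define

$$G_U(D)=\sum_{l=0}^L(-1)^l\binom Ll W_0(D-lV).$$

The terms with $l\ge1$ are supported in $\mathcal N$. Hence $W\ge-G_U$ for large $q$. Moreover,

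$$|\hat G_U(\Xi)|\le C|\hat W_0(\Xi)|\min\{1,|\Xi^\top\theta(U)|^L\}.$$

The regions $|\Xi|>q$ and $|\Xi^\top\theta(U)|<q^{-1/d}$ contribute at most $C\gamma$ to $\int|\hat G_U|$. For every measure $\nu$ of mass at most one, it follows that

$$\int W\,d\nu\ge-C\gamma-C\sup\{|\hat\nu(\Xi)|:|\Xi|\le q,\ |\Xi^\top\theta(U)|\ge q^{-1/d}\}.\tag{A.1}$$

*Step 2: splitting $\beta$.* Fix a $\gamma q^{-2}$-net of $\{\Xi\in\mathbb R^{j\times2}:|\Xi|\le q\}$ with at most $C(q^3/\gamma)^{2j}$ points. Given net points $\Xi_1,\dots,\Xi_k$, let $U_i$ be the span of the columns of $\Xi_1,\dots,\Xi_{i-1}$. Its dimension is less than $j/2$, so $\theta_i=\theta(U_i)$ is defined. Call the sequence a *chain* if $|\Xi_i^\top\theta_i|\ge q^{-1/d}/2$ for all $i$. Let $\mathcal E$ be the finite set of unit vectors $\Xi_i^\top\theta_i/|\Xi_i^\top\theta_i|\in\mathbb R^2$ that arise from chains. Put

$$P=q^{d-2d/k-200k^2}.$$

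Go through the vectors $e\in\mathcal E$ one at a time. Let $X_e\subset\mathbb R^d$ be the set where the density of $Ze$, under what remains of $\beta$, exceeds $P$. Remove the part $\beta_e$ of the remainder that lies on $\{Ze\in X_e\}$. In the end,

$$\beta=\beta_0+\sum_e\beta_e,\qquad\sum_e\operatorname{vol}(X_e)\le1/P,\tag{A.2}$$

and under $\beta_0$ the density of $Ze$ is at most $P$ for every $e\in\mathcal E$.

*Step 3: the part $\beta_0$.* Let $\nu_A$ be the image of $\beta_0(Z)\,dZ$ under $Z\mapsto qAZ$. For $|A|\le d$, its Fourier transform is $Cq$-Lipschitz. Suppose that $|A|\le d$ and $\int W\,d\nu_A<-C_1\gamma$, with $C_1$ a sufficiently large constant. Then $k$ successive applications of (A.1) produce a chain with

$$|\hat\nu_A(\Xi_i)|\ge\gamma,\qquad i=1,\dots,k.\tag{A.3}$$

Fix a chain, and let $A$ have independent standard normal entries. Write $A=A_\perp+\theta_ix^\top$ with $\theta_i^\top A_\perp=0$. Then $x$ is standard normal in $\mathbb R^d$ and independent of $A_\perp$. The first $i-1$ events in (A.3) depend only on $A_\perp$, because $\theta_i\perp U_i$.

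Given $A_\perp$, the number $\hat\nu_A(\Xi_i)$ is the Fourier transform of a fixed function, evaluated at $q|\Xi_i^\top\theta_i|x$. The modulus of that function is at most the density of $Ze$, where $e$ is the direction of $\Xi_i^\top\theta_i$. Its squared $L^2$-norm is thus at most $P$. By Plancherel's theorem and Markov's inequality, the conditional probability of the $i$th event is at most $C\gamma^{-2}q^{1-d}P$.

The probability that (A.3) holds for some chain is consequently at most

$$\{C(q^3/\gamma)^{8k}\gamma^{-2}q^{1-d}P\}^k\le(q^{200k^2-d}P)^k=q^{-2d}.$$

The normal density is bounded below on $\{|A|\le d\}$, and $W\ge-1$. So the contribution of $\beta_0$ to the integral in the lemma is at least $-C_1\gamma\|\alpha\|_1-Cq^{-2d}\|\alpha\|_\infty$.

*Step 4: the parts $\beta_e$.* Complete $e$ to an orthonormal basis $e,e_\perp$ of $\mathbb R^2$, and write $Z=xe^\top+ze_\perp^\top$. Fix $x\in X_e$, and let $m(x)>0$ be the integral of $\beta_e$ over $z$. Let $\nu_{A,x}$ be the conditional law of

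$$qAZ=qAx\,e^\top+v\,e_\perp^\top,\qquad v=qAz.$$

Cover $[-R,R]^{j-1}$ by at most $q^4$ disjoint cubes $J$ of side $\eta$. Fix rows $2,\dots,j$ of $A$. Apply Lemma 4.1 to the conditional density of $z$, restricted to $\{(v_2,\dots,v_j)\in J\}$. Do so for every $J$ and every $t\in\eta\mathbb Z\cap[-R,R]$. Outside a set of first rows of measure at most $q^{-d+O(d^{3/4})}\|\beta\|_\infty/m(x)$, all the resulting inequalities hold. Take $A$ for which they do.

Suppose that a matrix $D\in\operatorname{supp}W_0$ of the displayed form has $(v_2,\dots,v_j)\in J$. One coordinate of $e_\perp$ has modulus at least $1/\sqrt2$. Changing $v_1$ by at most $3\sqrt2$ therefore makes the first two entries of the corresponding column equal, and both are then maximal. In the other column, one of the first two entries is maximal. So the new matrix is a zero of $S$.

Let $t\in\eta\mathbb Z$ be nearest to the new value of $v_1$. All matrices of the displayed form with $|v_1-t|\le\eta$ and $(v_2,\dots,v_j)\in J$ lie in $\mathcal N$. These sets are disjoint for different $J$. Summing the inequalities of Lemma 4.1 over $J$ gives

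$$\int W_0\,d\nu_{A,x}\le\eta^{-3/2}\nu_{A,x}(\mathcal N)+q^4\gamma.$$

For the exceptional $A$, use $W\ge-1$. Multiply by $\alpha(A)m(x)$, integrate over $A$ and $x\in X_e$, and sum over $e$. By (A.2), the parts $\beta_e$ contribute at least

$$-q^4\gamma\|\alpha\|_1-q^{-d+O(d^{3/4})}P^{-1}\|\alpha\|_\infty\|\beta\|_\infty.$$

Together with Step 3, this proves the lemma. □

**PROOF OF LEMMA 4.3.** Fix $A\in\mathcal A$. The image of Lebesgue measure on $\{|x|\le1\}$ under $A'$ has density at most $C$ everywhere, and at least $c$ on the ball of radius $1/4$. Also $|t_ia|\le1/10$. So the image of Lebesgue measure on $\mathcal A\times\mathcal Z$ under $qAZ$ has density between $cq^{-2j}$ and $Cq^{-2j}$ on $\{|D|\le R\}$. By (4.2) and (4.3),

$$\iint W(qAZ)\,\tilde S(A,Z)\,dA\,dZ\le(C\eta^{1/2}-c)\,q^{-8k}.$$

Discard the terms of $\tilde S$ that vanish almost everywhere. By non-negativity, $\sum_i\|\alpha_i\|_1\|\beta_i\|_1\le Cq^2$, and $\|\alpha_i\|_\infty\|\beta_i\|_\infty\le Cq^2$ for each $i$. By Lemma 4.2, the same integral is at least

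$$-Cq^{2-15k}-(M+1)q^{-2d+O(d^{3/4})}.$$

Comparing the two bounds gives the result. □

**PROOF OF THEOREM 2.1.** It suffices to treat $p=\infty$ and $p=1$. Let $\mathcal G$ have size $M$ and $L^p$-accuracy $\delta$. By compactness of $\mathcal S_1$, some finite subset of $\mathcal G$ has accuracy $2\delta$. By (2.1), its members can be taken to have uniform norm at most $C$. We select all approximations from this subset, so that the selections can be made measurable.

*The case $p=\infty$.* For $A\in\mathcal A$, the function $\frac12\phi(A\,\cdot)$ belongs to $\mathcal S_1$. Let $g_A$ approximate it, and put $\tilde S(A,Z)=2q\,\Delta g_A(Z)$. By (4.1), this is a sum of $M+1$ non-negative products. It differs from $S(qAZ)$ by at most $Cq\delta$. Lemma 4.3 applies with $q=\delta^{-1/(1+2/k)}$ and gives the stated bound.

*The case $p=1$.* On $\mathbb R^j$, define the convex function

$$\Phi(y)=\max_{\ell\in\mathbb Z^j}\big\{\ell\cdot y-\tfrac12|\ell|^2+\tfrac18\phi(y-\ell)\big\}.$$

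It satisfies $|\Phi(y)|\le C(1+|y|^2)$, and

$$\Phi(y+\ell)=\Phi(y)+\ell\cdot y+\tfrac12|\ell|^2\quad(\ell\in\mathbb Z^j),\qquad\Phi(y)=\tfrac18\phi(y)\quad(|y|\le\tfrac14).\tag{A.4}$$

The last identity holds because $|\ell|/4-|\ell|^2/2+|\ell|/8<0$ for $\ell\ne0$.

Put $w=4R/q$. On $\mathcal U=\{z=(x,t):|x|\le t,\ 1\le t\le4\}$, let

$$f_A(z)=tw^2\,\Phi\big(Az/(tw)\big).$$

Uniformly for bounded $A$, the convex functions $x\mapsto w^2\Phi((A'x+a)/w)$ are bounded on $\{|x|\le2\}$. Their supporting affine functions at points of the unit ball therefore have bounded coefficients. Taking the closed convex hull of these coefficient vectors shows that $c_1f_A$ is the restriction to $\mathcal U$ of a member of $\mathcal S_1$, for a constant $c_1>0$.

For $A=(A',a)\in\mathcal A$, write $a=a_0+w\ell$ with $a_0\in[0,w)^j$ and $\ell\in\mathbb Z^j$. Put $A_0=(A',a_0)$. By (A.4), the difference $f_A-f_{A_0}$ is linear. For $Z\in\mathcal Z$ with $|qAZ|\le R$, it follows that

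$$\Delta f_{A_0}(Z)=\Delta f_A(Z)=\frac w8S(AZ)=\frac R{2q^2}S(qAZ).$$

Select $g_{A_0}\in\mathcal G$ such that $E_{A_0}=g_{A_0}-c_1f_{A_0}$ satisfies $\int_{\mathcal U}|E_{A_0}|\le C\delta$. Put

$$\tilde S(A,Z)=\frac{2q^2}{c_1R}\,\Delta g_{A_0}(Z).$$

Again this is a sum of $M+1$ non-negative products, and $\tilde S\le Cq^2$.

The integrand in (4.3) is at most $Cq^2$ times the sum of $|E_{A_0}(z)|$ over the three points $z=z_1,z_2,z_1+z_2$. For each term, take $z$ as one variable of integration and a remaining column $z'$ as the other. The condition $|Az'|\le w$ confines $z'$ to a set of measure at most $Cw^j$. For fixed $A'$, $a_0$ and $z$, the condition $|Az|\le w$ leaves at most $C$ values of $\ell$. Integration over $z$ then gives a factor $C\delta$, and integration over $a_0$ gives a factor $w^j$.

The integral in (4.3) is thus at most $Cq^2\delta\,q^{-2j}$. Lemma 4.3 applies with $q=\delta^{-1/(2+2/k)}$, which completes the proof. □

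### A.3 Proofs for section 5

The smoothing below uses a weighted form of the characteristic function of a cone, known as a source of barrier functions [12].

**PROOF OF LEMMA 5.1.** Put $\varepsilon_1=\varepsilon/4$. We prove the lemma with errors $Cq^{-1+\varepsilon_1}$ and $Cq^{-2+2\varepsilon_1}$, and with the bound $Cq^{4+4\varepsilon_1}$ in (i). Replacing $q$ by $q^{1/(1+\varepsilon_1)}$ then gives the statement. By adding $q^{-2}B$, we may assume that $f$ is the support function of a set $K\subset2B$ that contains a ball of radius $q^{-2}$.

*Step 1: definition.* On the cone $\mathcal K=\{Y=(y,s):s>0,\ y\in sK\}$, put

$$\omega(Y)=q^{-2}s+q^{-1}\sup\{|a\wedge b|^{1/2}:y\pm a,\ y\pm b\in sK\}.$$

Here $|a\wedge b|$ is the area of the parallelogram spanned by $a$ and $b$. The function $\omega$ is homogeneous of degree one, and $\omega(Y+Y_0)\ge\omega(Y)$ for $Y,Y_0\in\mathcal K$.

Fix an integer $l\ge3(d+1)/\varepsilon_1$, and let $N=l+d+1$. For $t>f(u)$, define

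$$\Psi(u,t)=\int_{\mathcal K}\omega(Y)^l\,e^{-(ts-u\cdot y)}\,dY.$$

This function is analytic and homogeneous of degree $-N$. As a function of $t$ it decreases strictly from $\infty$ to $0$; the divergence follows from $\omega\ge q^{-2}s$ and $N>d$. For $u\ne0$, define $g(u)$ by

$$\Psi(u,g(u))=|u|^{-N},$$

and let $\tau(u)$ be the value of $-\Psi/\partial_t\Psi$ at $(u,g(u))$. Both functions are analytic and homogeneous of degree one.

*Step 2: the Hessian.* Fix a unit vector $u$. Put $G(Y)=g(u)s-u\cdot y$ and $\sigma=g(u)-f(u)$. Let $\mathbb E$ denote expectation under the probability density $\omega^le^{-G}$. By homogeneity, $G$ has the Gamma law with shape $N$.

For a linear form $L$, put $|L|_*=\sup_{\mathcal K}|L|/G$. If $Y_0\in\mathcal K$ and $G(Y_0)=1$, monotonicity of $\omega$ gives $\mathbb E\varphi(Y)\ge e^{-1}\mathbb E\varphi(Y+Y_0)$ for every $\varphi\ge0$. Take $\varphi=L^2$ and $\varphi=s$. Since $\tau=1/\mathbb Es$ and $|s|_*=1/\sigma$, we obtain

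$$\tfrac19|L|_*^2\le\mathbb EL^2\le N(N+1)|L|_*^2,\qquad\sigma/N\le\tau\le e\sigma.\tag{A.5}$$

Let $\bar y=\tau\,\mathbb Ey$, a point of $K$. For $v\perp u$, put $L_v(Y)=v\cdot(s\bar y-y)$. Differentiating the defining equation twice in the direction $v$ gives

$$\nabla g(u)\cdot v=\bar y\cdot v,\qquad v^\top\nabla^2g(u)\,v=\tau\,(\mathbb EL_v^2+N|v|^2).\tag{A.6}$$

In particular, $g$ is convex, so $g\in\mathcal S$. Let $Q_u$ be the form $\nabla^2g(u)/\tau$ on $u^\perp$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge1$.

Put $\ell(y)=G(y,1)$ and $e_y=P_{u^\perp}(y-\bar y)/\ell(y)$, for $y\in K$. Then $|L_v|_*=\sup_y|v\cdot e_y|$. By (A.5) and (A.6), the ellipsoid $Q_u^{1/2}(B\cap u^\perp)$ is, up to constant factors, the absolutely convex hull of $B\cap u^\perp$ and the $e_y$. So $(\lambda_1\lambda_2)^{1/2}$ is comparable to the supremum of $|e\wedge e'|$ over these generators.

*Step 3: eigenvalues and errors.* Put $\Omega=\sup_{\mathcal K}\omega/G$, so that $q^{-2}/\sigma\le\Omega\le3q^{-1}/\sigma$. We claim that

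$$(\lambda_1\lambda_2)^{1/2}\le Cq^2(1+\Omega)^2,\qquad\Omega\le q^{-2}/\sigma+Cq^{-1}(\lambda_1\lambda_2)^{1/4}.\tag{A.7}$$

For the first inequality, take $y,y'\in K$ and

$$Y=(y+\bar y,2)/\ell(y)+(y'+\bar y,2)/\ell(y').$$

Since $\ell(\bar y)=N\tau\le C\sigma$ and $\ell\ge\sigma$ on $K$, we have $G(Y)\le C$. The vectors $(y-\bar y)/\ell(y)$ and $(y'-\bar y)/\ell(y')$ are admissible in the definition of $\omega(Y)$. Hence $|e_y\wedge e_{y'}|\le Cq^2\Omega^2$. The other pairs of generators are covered by $|e_y|\le4/\sigma\le4q^2\Omega$.

For the second inequality, suppose that $y\pm a\in K$. Then $|a\cdot u|\le\ell(y)$, and $P_{u^\perp}a/\ell(y)$ is a convex combination of $e_{y+a}$ and $-e_{y-a}$. If also $y\pm b\in K$, it follows that

$$|a\wedge b|/\ell(y)^2\le C\{(\lambda_1\lambda_2)^{1/2}+\lambda_1^{1/2}\}\le C(\lambda_1\lambda_2)^{1/2}.$$

This proves (A.7).

Next, put $\Psi_0=\int_{\mathcal K}e^{-G}=d!\int_K\ell^{-d-1}$. Then

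$$cq^{-2d}(1+\sigma)^{-d-1}\le\Psi_0\le C\sigma^{-d-1},\qquad c\le\Omega^l\Psi_0\le C.$$

The lower bound on $\Omega^l\Psi_0$ follows from $\omega\le\Omega G$ and $\Psi=1$. For the upper bound, restrict the integral defining $\Psi$ to $Y_0+\mathcal K$, where $G(Y_0)=1$ and $\omega(Y_0)\ge\Omega/2$.

These inequalities give successively

$$\sigma\le C,\qquad\Omega\le Cq^{2d/l},\qquad\sigma\ge cq^{-3},\qquad\Omega\ge cq^{-3(d+1)/l}.$$

So $cq^{-\varepsilon_1}\le\Omega\le Cq^{\varepsilon_1}$. Hence $\sigma\le Cq^{-1+\varepsilon_1}$ and, by (A.7), $\lambda_1\lambda_2\le Cq^{4+4\varepsilon_1}$.

Let $s_2(u)$ be the second elementary symmetric function of the eigenvalues of $\nabla^2g(u)$. Then $s_2\ge c\sigma^2\lambda_1\lambda_2$, and the second inequality in (A.7) yields

$$\sigma\le Cq^{-2+2\varepsilon_1}(1+s_2^{1/2}).$$

The integral of $s_2$ over the sphere is a constant multiple of the second intrinsic volume of the set with support function $g$; see [18], section 5.3. That set lies in $CB$, so the integral is at most $C$. This gives the $L^2$-bound.

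*Step 4: holomorphic extension.* Take $v$ in the complexification of $u^\perp$ and $\zeta\in\mathbb C$. Put $L=L_v+\zeta\tau s$ and $\|v\|_u=|Q_u^{1/2}v|$. Then $\mathbb EL=\zeta$ and $|L|_*\le C(\|v\|_u+|\zeta|)$. When $\|v\|_u$ and $|\zeta|$ are at most a small constant $c$, the Gamma law of $G$ shows that

$$\mathbb Ee^{-L}-(1+v\cdot v)^{-N/2}=-\zeta+O(\|v\|_u^2+|\zeta|^2).$$

The left-hand side is holomorphic. By Rouché's theorem, it has a unique zero $\zeta(v)$ in $\{|\zeta|<c\}$, which is holomorphic in $v$ and real for real $v$. So

$$g(u+v)=g(u)+\bar y\cdot v+\tau\zeta(v)$$

extends $g$, and the extension differs from an affine function by at most $C\tau$. Likewise, $\mathbb Ee^{-L}/\mathbb E(se^{-L})$ extends $\tau$ and has modulus at most $C\tau$.

Finally, let $x$ lie on a facet of the cube, and put $u=x/|x|$. The map $P_{u^\perp}$ sends the directions of the facet onto $u^\perp$, and its inverse has norm at most $\sqrt d$. Thus $Q(x)$ and $Q_u$ are congruent through a bounded map with bounded inverse, which gives (i). By homogeneity, the bounded extensions transfer to the facet. Cauchy's estimates on a smaller ball then give (ii). □

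**PROOF OF LEMMA 5.2.** It suffices to approximate $H$ on each facet by such combinations. Indeed, $\nabla^2g(x/|x|)=|x|\,\Gamma_x^\top H(x)\Gamma_x$, where $\Gamma_x$ is the projection along $x$ on the directions of the facet. The same formula transfers the fields to the sphere.

We use the following fact. Let $\mathcal V$ be a $\theta$-net of the unit sphere of $\mathbb R^r$, with $\theta\le1/2$. Then every positive definite matrix with condition number at most $1/(2r\theta^2)$ is a non-negative combination of the matrices $ee^\top$, $e\in\mathcal V$. To see this, let $T$ be symmetric with $e^\top Te\ge0$ on $\mathcal V$. A net point near its lowest eigenvector gives $\lambda_{\min}(T)\ge-2\theta^2\lambda_{\max}(T)$. So $T$ has non-negative inner product with the given matrix, and the fact follows by separation.

*Step 1: the fields.* For each integer $i$ with $1\le2^i\le q^2$, take a $1$-net of the sphere of radius $2^i$ in $\mathbb R^r$, with at most $C2^{i(r-1)}$ points. For each of these points $a$, put

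$$\Sigma_a=I+aa^\top,\qquad s_a=|a|^{1/2}/q\le1.$$

Tile $\mathbb R^r$ with translates of $q^{-\varepsilon}s_a\Sigma_a^{-1/2}[-1,1)^r$. At most $Cq^{\varepsilon r}|a|s_a^{-r}$ tiles meet the facet. Each tile has its own affine coordinate $\xi\in[-1,1)^r$.

Fix an integer $L\ge(4r+14)/\varepsilon$. For each tile, take the fields that vanish off the tile and that on it equal

$$(1\pm\xi^\alpha)\,\Sigma_a^{1/2}ee^\top\Sigma_a^{1/2}.$$

Here $\alpha$ is a multi-index with $1\le|\alpha|<L$, and $e$ runs through a $cq^{-\varepsilon}s_a$-net of the unit sphere. The number of fields with $|a|=2^i$ is at most

$$Cq^{2r\varepsilon}|a|^rs_a^{-(2r-1)}=Cq^{2r(1+\varepsilon)}s_a.$$

The sum over $i$ is geometric and gives the stated count.

*Step 2: a partition of unity.* Given $g$, put

$$J_a=s_a^2\operatorname{tr}(\Sigma_a^{-1}Q)+\operatorname{tr}(\Sigma_aQ^{-1}),\qquad\chi_a=J_a^{-L}\Big/\sum_{a'}J_{a'}^{-L}.$$

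At each point of the facet, $\min_aJ_a\le C$. To check this, let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of $Q$, and let $e_1$ be a leading unit eigenvector. By Lemma 5.1(i), we can choose $2^i$ comparable to $(\lambda_1/\lambda_2)^{1/2}$, and then $a$ within distance one of $2^ie_1$. For this choice, $c\Sigma_a\preceq Q\preceq C\lambda_2\Sigma_a$ and $s_a^2\lambda_2\le C$.

By Lemma 5.1(ii), $J_a(x+v)/J_a(x)=1+O(|Q(x)^{1/2}v|)$, uniformly in $a$. For a small enough constant $c$, each $J_a^{-L}$ therefore has relative change at most $1/2$ on the complex ball $|Q(x)^{1/2}v|<c$. On this ball, $\chi_a$ is holomorphic and $|\chi_a(x+v)|\le3\chi_a(x)$.

*Step 3: approximation on a tile.* We approximate $\chi_aH$ on each tile belonging to $a$. Note that $\|H\|\le Cq^4$. If $J_a>q^\varepsilon$ at all points of the facet in the tile, use zero. The error is at most $Cq^{4-\varepsilon L}$.

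Otherwise, choose such a point $x_0$ with $J_a(x_0)\le q^\varepsilon$. Then

$$q^{-\varepsilon}\Sigma_a\preceq Q(x_0)\preceq q^\varepsilon s_a^{-2}\Sigma_a.\tag{A.8}$$

Put $H_0=(\chi_aH)(x_0)$. As a function of $\xi$, the matrix $H_0^{-1/2}\chi_aH\,H_0^{-1/2}$ is holomorphic and bounded by $C$ on the complex ball of radius $cq^{\varepsilon/2}$. It equals $I$ at $x_0$. Its Taylor coefficients $T_\alpha$ at $\xi=0$ are real and symmetric, and

$$\|T_0-I\|\le Cq^{-\varepsilon/2},\qquad\|T_\alpha\|\le Cq^{-\varepsilon/2}\quad(1\le|\alpha|<L).$$

On the tile, the remainder after these terms is at most $Cq^{-\varepsilon L/2}$. If $n_L$ is the number of multi-indices with $1\le|\alpha|<L$, the Taylor polynomial equals

$$\sum_\alpha\sum_\pm\frac{1\pm\xi^\alpha}2\,\big(T_0/n_L\pm T_\alpha\big).$$

For large $q$, each matrix $H_0^{1/2}(T_0/n_L\pm T_\alpha)H_0^{1/2}$ lies between $H_0/(2n_L)$ and $2H_0/n_L$. Multiply it on both sides by $\Sigma_a^{-1/2}$. By (A.8), the result has condition number at most $4q^{2\varepsilon}s_a^{-2}$, so the fact stated at the start applies.

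Thus, on the tile, $\chi_aH$ is within $Cq^{4-\varepsilon L/2}$ of a non-negative combination of our fields. Summing over the at most $Cq^{2r}$ points $a$ gives a total error of at most $Cq^{-3}$. □

**PROOF OF LEMMA 5.3.** The counts are immediate. We check that the sieve lies in $\mathcal S$, and then bound its accuracy.

The density $\kappa$ is a polynomial of degree at most $d^2m$ in the entries of $\rho$. By invariance of Haar measure, $\mathcal Jf(\rho e_1)$ and the entries of $\mathcal J\mu(\rho e_1)$ are polynomials in $\rho$ of degree at most $m'-2$. The functions on the sphere with this property form a finite-dimensional, rotation-invariant space, which is a sum of spaces of spherical harmonics. Restriction to great circles shows that their degrees are at most $m'-2$.

The entries of (5.1) are therefore spherical polynomials of degree at most $m'$. By Bernstein's inequality on great circles, their suprema are at most twice their maxima on the net. So the constraints imply $\|E\|\le\lambda$ everywhere. It follows that $v^\top\nabla^2h(u)v\ge0$ for $v\perp u$, and hence $h\in\mathcal S$.

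Let $f\in\mathcal S_1$. Take $g$ and the $c_i$ from Lemmas 5.1 and 5.2, and put $\lambda=q^{-2}$ and $h=\mathcal Jg+\lambda|\cdot|$. Since $\mathcal J$ commutes with the Hessian, $E=\mathcal J(\nabla^2g-\sum_ic_i\mu_i)$. This has norm at most $Cq^{-3}$, so $h\in\mathcal G_{q,m}$. Moreover,

$$\|h-f\|_p\le\|g-f\|_p+\|\mathcal Jf-f\|_p+q^{-2}.$$

It remains to bound the middle term. The angle $\vartheta$ is comparable to $|\rho-I|$, and $\{\vartheta\le t\}$ has Haar measure comparable to $t^{d(d-1)/2}$ for $t\le1$. Before normalization, $\kappa$ is at most $C\min(m,1/\vartheta)^{2d^2}$, and at least $cm^{2d^2}$ for $\vartheta\le1/m$. Hence $\int|\rho-I|^2\kappa\le Cm^{-2}$, which gives $\|\mathcal Jf-f\|_\infty\le C/m$.

Next, $\kappa(\rho)=\kappa(\rho^\top)$ and $\rho+\rho^\top-2I=-(\rho-I)^\top(\rho-I)$. Convexity of $f$ therefore gives $\mathcal Jf\ge f-Cm^{-2}$. As $\mathcal Jf$ and $f$ have the same mean, $\|\mathcal Jf-f\|_1\le Cm^{-2}$. Combining the two bounds yields $\|\mathcal Jf-f\|_2\le Cm^{-3/2}$. □

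**PROOF OF THEOREM 2.2.** Apply Lemma 5.3. For $p\le2$, take $q=(C/\delta)^{1/(2-\varepsilon)}$ and $m=\lceil C\delta^{-2/3}\rceil$. For $p=\infty$, take $q=(C/\delta)^{1/(1-\varepsilon)}$ and $m=\lceil C/\delta\rceil$. Since $\varepsilon$ can be taken arbitrarily small, the stated sizes follow. □

### A.4 Proofs for section 6

**PROOF OF THEOREM 6.1.** We use the notation of section 4. Rescale the cube to $[-4,4]^d$, which only multiplies $h$ by a constant.

Every $z\in[-3,3]^d$ is a convex combination of design points within distance $3h$ of it. Otherwise, there would be a unit vector $e$ with $e\cdot(x_i-z)<0$ for all these points. A design point within distance $h$ of $z+2he$ contradicts this.

Given $Z\in\mathcal Z$, choose a design point $x_*$ within distance $h$ of $(z_1+z_2)/2$. Translate $z_1$ and $z_2$ by the same vector, so that their midpoint becomes $x_*$. Write the translated points as convex combinations of nearby design points, with weights $w_{1i}$ and $w_{2i}$. By Jensen's inequality, the linear form

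$$\ell_Z(f)=\sum_i(w_{1i}+w_{2i})f(x_i)-2f(x_*)$$

is non-negative on $\mathcal C$. For $f=\phi(A\,\cdot)$ with $A\in\mathcal A$, its value is within $Ch$ of $S(AZ)$.

Now take a linear description with $M$ inequalities. As in (4.1), Farkas's lemma writes $\tilde S(A,Z)=q\,\ell_Z(\phi(A\,\cdot))$ as a sum of $M+1$ non-negative products. All choices can be made measurable by taking least indices and solutions of least norm. Lemma 4.3 applies with $q=h^{-1/(1+2/k)}$ and gives the first assertion.

For a regular grid, we can take $h=Cn^{-1/d}$. For a uniform sample, a union bound over a grid of cubes and the Borel–Cantelli lemma allow $h=C(\log n/n)^{1/d}$ for all large $n$, almost surely. The second assertion follows. □
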